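\documentclass[11pt,a4paper]{scrartcl}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\CeV}{C^{\mathrm{eV}}_{\alpha,n}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Confidence sequences with informative, cost-free priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An informative prior tightens a confidence sequence when it is right and usually widens it when it is wrong.
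We determine when this loss can be avoided altogether for the mean of $d$-dimensional Gaussian observations.
The benchmark is any sequence of balls centred at the running mean, subject to a mild condition on the radii, and it competes with all procedures based on the running mean.
If $d\le2$, only the benchmark itself matches its coverage and expected volumes at every parameter value.
If $d\ge3$, every proper prior can be exploited while raising the coverage everywhere and enlarging no region, whatever the data.
We also give closed-form constructions.
Under Stein's prior, the extended Ville confidence sequence has smaller volume than its flat-prior counterpart for every data set of size $n\ge2$, at all confidence levels of at least $90\%$. At the prior location, the term $d\log n$ in its squared radius drops to $2\log n$.
Finally, for $d\ge3$ and dependent sub-Gaussian observations, we improve on Robbins' normal mixture for every data set and every sample size.
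\end{abstract}

\section{Introduction}

An analyst who reports a confidence sequence (CS) may look at the data after each observation and stop at will, because the coverage guarantee applies to all the reported regions jointly.
The notion goes back to \citet{DR67} and \citet{Rob70}, and \citet{Khan78} studied it for multivariate normal means.
It is now a standard tool in online experiments and bandit algorithms \citep{APS11,How21}, and vector means are the subject of much recent work \citep{CWR23,Den26,RM26}.

Most constructions average likelihood ratios over a mixing measure, which acts as a prior \citep{Kir25}.
A well-placed prior shrinks the regions and a badly placed one inflates them.
\citet{CKC25} examined this tension for a scalar Gaussian mean.
They proved that the extended Ville's inequality of \citet{WR23}, used with a prior that has polynomial or exponential tails, keeps the regions bounded under arbitrary prior--data conflict.
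With polynomial tails, the regions approach the non-informative ones as the conflict grows.
Their theorem limits the harm that a wrong prior can do. We ask whether there needs to be any harm.

To state the question precisely, suppose that we observe independent vectors
\begin{equation}\label{eq:model}
Y_i\sim\mathcal N(\theta_\ast,I_d),\qquad i\ge1.
\end{equation}
Take as a benchmark a CS made of balls with deterministic radii around the running mean $\Yb_n$.
We call a use of prior information \emph{cost-free} if it keeps the coverage of the benchmark and has the following two properties.
\begin{itemize}
\item \textbf{Gain under agreement.} The regions are smaller when the prior is accurate.
\item \textbf{No loss under conflict.} At no sample size, and for no data, does a region have greater volume than the benchmark ball.
\end{itemize}

Our main result (Theorem~\ref{thm:main}) is that, among procedures based on the running mean, this is possible if and only if $d\ge3$.
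For $d\le2$ it remains impossible when only expected volumes are compared.
For $d\ge3$ it is possible with \emph{every} proper prior.
Moving one of the balls, at a single sample size, releases enough error probability to pay for the prior at all sample sizes.
We also find the optimal rate at which this free error probability decays in the parameter.

This is a time-uniform form of Stein's phenomenon \citep{Stein56}.
For one fixed sample size, the usual confidence ball is admissible when $d\le2$ \citep{Joshi69} and inadmissible when $d\ge3$ \citep{Brown66,Joshi67}.
Improved fixed-sample regions were developed by \citet{Faith76}, \citet{Berger80}, \citet{HC82}, \citet{Shin89} and \citet{TB97}, among others.
The positive half of our theorem adapts the classical recentring argument.
The negative half does not follow from the fixed-sample theorem, since a competitor may move error probability between infinitely many sample sizes, and may do so differently for each tested value.
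We control this with a new rearrangement inequality for running means (Theorem~\ref{thm:rearr}).
\citet{RRLK20} studied admissibility of CSs with respect to set inclusion.
Comparing volumes is a different problem, because it allows one tested value to be traded against another.

Two further results make the phenomenon explicit and remove the Gaussian assumption.
Theorem~\ref{thm:stein} shows that the construction of \citet{CKC25}, run with Stein's prior $|\theta|^{2-d}$, beats its flat-prior version for all data from the second observation on, and by a large factor near the prior location.
Theorem~\ref{thm:subg} improves on the normal mixture CS under the usual conditional sub-Gaussian assumption.
We know of no earlier CS that uses prior information and has smaller volume than one of these two benchmarks for all data.

Section~\ref{sec:setting} introduces the procedures and the rearrangement inequality, and Section~\ref{sec:main} contains the main theorem.
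Sections~\ref{sec:stein} and~\ref{sec:subg} treat Stein's prior and sub-Gaussian data, and Section~\ref{sec:disc} lists what remains open.
The appendices contain the proofs and the classical inequalities that they use.

\paragraph{Notations.}
The closed Euclidean ball with centre $y$ and radius $r$ is $B(y,r)$, and $B_r=B(0,r)$.
We write $\vol$ for Lebesgue measure, $\phi$ for the standard normal density on $\R^d$, and $\log_+x=\max(\log x,0)$.
We put $Z_i=Y_i-\theta_\ast$ and $\Zb_n=\Yb_n-\theta_\ast$.
The \emph{mean width} of a bounded set $S$ is the average of $\sup_{\theta\in S}u\cdot\theta-\inf_{\theta\in S}u\cdot\theta$ over unit vectors $u$.
For a confidence region, it is the average length of the implied intervals for the contrasts $u\cdot\theta_\ast$.

\section{Spherical confidence sequences and a rearrangement inequality}\label{sec:setting}

We recall the mixture constructions in Section~\ref{sec:mix} and set up the comparison in Section~\ref{sec:sph}.
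Section~\ref{sec:rearr} gives the inequality on which our lower bounds rest.

\subsection{Mixture confidence sequences}\label{sec:mix}

For a prior $\Pi_0$ on $\R^d$, possibly improper, and $t>0$, define
\[
m_t(y)=\int t^{d/2}\phi\bigl(\sqrt t\,(y-\vartheta)\bigr)\,\Pi_0(d\vartheta),
\qquad
L_n(y,\theta)=\frac{m_n(y)}{n^{d/2}\phi(\sqrt n\,(y-\theta))}.
\]
We assume that $m_t$ is finite.
If $\Pi_0$ is proper, $L_n(\Yb_n,\theta_\ast)$ is a nonnegative martingale with mean one, and Ville's inequality gives $\Pr(\sup_nL_n(\Yb_n,\theta_\ast)\ge c)\le1/c$.
For any $\Pi_0$, the extended Ville's inequality \citep[Theorem~4.1]{WR23} bounds the same probability by
\[
g_{\theta_\ast}(c),\qquad\text{where}\quad g_\theta(c)=\int\min\{m_1(\theta+z)/c,\ \phi(z)\}\,dz.
\]
The function $g_\theta$ is continuous, and strictly decreasing wherever it is below one.
Following \citet{CKC25}, the \emph{extended Ville confidence sequence} (eVCS) is
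\[
\CeV(y)=\{\theta: L_n(y,\theta)\le g_\theta^{-1}(\alpha)\},\qquad\text{evaluated at }y=\Yb_n.
\]

Let $a_\alpha^2$ be the upper $\alpha$-quantile of $\chi^2_{d+2}$, and let $\lambda_\alpha=(2\pi)^{-d/2}e^{-a_\alpha^2/2}$. Then
\begin{equation}\label{eq:flatcal}
\int\min\{\lambda_\alpha,\phi(z)\}\,dz=\lambda_\alpha\vol(B_{a_\alpha})+\Pr(\chi^2_d>a_\alpha^2)=\Pr(\chi^2_{d+2}>a_\alpha^2)=\alpha .
\end{equation}
The eVCS under the flat prior is therefore the ball
\begin{equation}\label{eq:flat}
\{\theta: n|\theta-y|^2\le a_\alpha^2+d\log n\}.
\end{equation}
A second non-informative choice is to mix over $\mathcal N(\theta,\rho^{-1}I_d)$ when testing $\theta$, for some $\rho>0$.
It gives the normal mixture CS of \citet{Rob70},
\begin{equation}\label{eq:normalmix}
\Bigl\{\theta:\frac{n^2}{n+\rho}|\theta-y|^2\le R_n^2\Bigr\},\qquad R_n^2=2\log\frac1\alpha+d\log\Bigl(1+\frac n\rho\Bigr).
\end{equation}

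\subsection{Spherical confidence sequences and their rivals}\label{sec:sph}

Fix a nonempty set $\mathcal I\subseteq\{1,2,\dots\}$ of sample sizes at which a region is reported.
For $s\in[0,\infty]^{\mathcal I}$ and $J\subseteq\mathcal I$, put
\[
\Gamma_J(s)=\Pr\bigl(|\Zb_n|\le s_n\text{ for all }n\in J\bigr),\qquad \Gamma=\Gamma_{\mathcal I}.
\]

\begin{definition}[Spherical CS]
A \emph{spherical CS} is a sequence $(B(\Yb_n,r_n))_{n\in\mathcal I}$ with deterministic, positive, bounded radii and coverage $\Gamma(r)>0$. We write $v_n=\vol(B_{r_n})$.
\end{definition}

A \emph{procedure} is a family of sets $C_n(y)\subseteq\R^d$, $n\in\mathcal I$, such that each $\{(y,\theta):\theta\in C_n(y)\}$ is Borel.
It reports $C_n(\Yb_n)$, and its coverage probability is
\[
\cp(\theta)={\Pr}_\theta\bigl(\theta\in C_n(\Yb_n)\text{ for all }n\in\mathcal I\bigr).
\]
This class contains every CS obtained by thresholding a mixture likelihood ratio, even when the prior and the threshold depend on the tested value.

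\begin{definition}[Rival]
A procedure is a \emph{rival} of a spherical CS if $\cp(\theta)\ge\Gamma(r)$ and $\E_\theta\vol(C_n(\Yb_n))\le v_n$ for all $\theta\in\R^d$ and all $n\in\mathcal I$.
\end{definition}

\subsection{A rearrangement inequality for running means}\label{sec:rearr}

For a Borel set $A\subseteq\R^d$, let $\gamma(A)=\int_Ae^{-|z|^2/8}dz$, and define $s(A)\in[0,\infty]$ by $\gamma(B_{s(A)})=\gamma(A)$.

\begin{theorem}[Rearrangement of running means]\label{thm:rearr}
For any Borel sets $A_1,A_2,\ldots\subseteq\R^d$,
\[
\Pr\bigl(\Zb_n\in A_n\text{ for all }n\bigr)\le\Pr\bigl(|\Zb_n|\le s(A_n)\text{ for all }n\bigr).
\]
\end{theorem}

With Lebesgue measure in place of $\gamma$, this follows directly from \citet{BLL74}.
That version does not distinguish a centred ball from a displaced one.
The measure $\gamma$ does: displacing a ball by a small amount reduces $s(A_n)$ by an amount of the order of its square.
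Hardy's inequality is what allows this penalty to be charged at all sample sizes at once.

\section{Cost-free priors and the dimension}\label{sec:main}

We state the dichotomy in Section~\ref{sec:statement} and outline its proof in Section~\ref{sec:sketch}.

\subsection{Main theorem}\label{sec:statement}

For the lower bounds, the benchmark must leave some room above the law of the iterated logarithm.

\begin{assumption}\label{ass:room}
There is $t_0<1$ such that $\Gamma(t_0r)>0$.
\end{assumption}

This holds whenever $\mathcal I$ is finite, as in group-sequential trials.
By the law of the iterated logarithm, it also holds whenever $\liminf_n nr_n^2/(2\log\log n)>1$, and in particular for \eqref{eq:flat} and \eqref{eq:normalmix}.

\begin{theorem}\label{thm:main}
Consider a spherical CS with radii $(r_n)_{n\in\mathcal I}$ in the model \eqref{eq:model}.
\begin{enumerate}
\item[(i)] Let $d\le2$ and let Assumption~\ref{ass:room} hold.
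For every rival, every $n\in\mathcal I$ and almost every $y$, the sets $C_n(y)$ and $B(y,r_n)$ differ by a null set.

\item[(ii)] Let $d\ge3$ and choose any $k\in\mathcal I$.
There are $c>0$ and a smooth map $h_k:\R^d\to\R^d$ with the following property, where $h_n(y)=y$ for $n\ne k$.
For every proper prior $\Pi_0$, the procedure
\begin{equation}\label{eq:free}
C_n(y)=B(h_n(y),r_n)\cap\Bigl\{\theta:L_n(y,\theta)\le\frac{1+|\theta|^2}{c}\Bigr\}
\end{equation}
satisfies $\cp(\theta)\ge\Gamma(r)+c/(1+|\theta|^2)$ for every $\theta$.

\item[(iii)] Let $d\ge3$ and let Assumption~\ref{ass:room} hold.
There is $K<\infty$ such that every rival satisfies
\[
\int_{B_H}\{\cp(\theta)-\Gamma(r)\}\,d\theta\le KH^{d-2}\qquad\text{for all }H\ge1.
\]
\end{enumerate}
\end{theorem}

Part (i) says that in one or two dimensions every real departure from the benchmark has a price.
Either the coverage falls somewhere, or the expected volume rises for some parameter and some sample size.
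In particular, no choice of tails can remove the trade-off in the scalar model of \citet{CKC25}.
The null sets are unavoidable, since a fixed point can be added to every region.

In part (ii), each region lies in a ball of the benchmark radius, and for $n\ne k$ it lies in the benchmark ball itself.
Neither $c$ nor $h_k$ depends on the prior, and no tail condition is needed.
Part (iii) shows that the rate $|\theta|^{-2}$ of the coverage surplus cannot be improved.
The gain under agreement is quantified next.

\begin{corollary}\label{cor:rate}
Let $\mathcal I$ be infinite, and suppose that $\Pi_0(B(\theta_\ast,\varepsilon))\ge c'\varepsilon^{D}$ for some $c'>0$, $D\ge0$ and all $\varepsilon\in(0,1]$.
Then every $\theta$ in the region \eqref{eq:free}, evaluated at $\Yb_n$, satisfies
\[
n|\theta-\Yb_n|^2\le D\log n+O_P(1),
\]
where the remainder does not depend on $\theta$.
\end{corollary}

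\begin{proof}
Restricting the prior to $B(\theta_\ast,n^{-1/2})$ gives
\[
2\log L_n(\Yb_n,\theta)\ge n|\theta-\Yb_n|^2-(\sqrt n|\Zb_n|+1)^2-D\log n+2\log c'.
\]
For $n\ne k$, points of the region satisfy $|\theta|\le|\Yb_n|+\sup_nr_n$, so the threshold in \eqref{eq:free} is $O_P(1)$.
\end{proof}

At an atom of the prior, the regions thus shrink at the fixed-sample rate $n^{-1/2}$, which no spherical CS attains.

\subsection{Sketch of the proof of Theorem~\ref{thm:main}}\label{sec:sketch}

For (i), consider the acceptance regions of a rival at a tested value $\theta$.
Theorem~\ref{thm:rearr} replaces them by centred balls.
The logarithm of $\Gamma$ is concave in the radii, so the coverage constraint forces a weighted sum of the new radii to be at least that of the benchmark.
The weights do not depend on $\theta$.
We integrate this inequality against a slowly varying function $p(\theta)$ and compare the result with the volume constraints.
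By displacing an acceptance region, the rival gains an amount that is linear in the displacement and proportional to $|\nabla\log p|$, but it pays a quadratic penalty.
Its net gain is essentially at most $\int|\nabla p|^2/p$, which can be sent to zero with $p\to1$ exactly when $d\le2$.
The use of such functions $p$ follows \citet{Blyth51} and \citet{Brown71}, and the passage between volumes and acceptance regions follows \citet{Pratt61}.
The same estimate gives (iii).

For (ii), shrinking the centre of one ball towards the origin raises the coverage by at least $2c/(1+|\theta|^2)$.
We spend half of this on a mixture test under $\Pi_0$.

\section{Explicit confidence sequences under Stein's prior}\label{sec:stein}

The constant $c$ in Theorem~\ref{thm:main} may be small.
We now show that a familiar prior gives a large gain with no tuning.
Let $d\ge3$ and
\begin{equation}\label{eq:prior}
\Pi_0(d\theta)=|\theta|^{-\beta}d\theta,\qquad 0<\beta\le d-2.
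\end{equation}
The case $\beta=d-2$ is the harmonic prior of \citet{Stein81}, for which $m_1(y)=|y|^{2-d}\Pr(\chi^2_{d-2}\le|y|^2)$.
Define
\begin{equation}\label{eq:Sn}
S_n(y)=\Bigl\{\theta:n|\theta-y|^2\le a_\alpha^2+d\log n+2\log\frac{m_1(\theta)}{m_n(y)}\Bigr\}.
\end{equation}
In this section and the next, procedures are compared at the same guaranteed level $1-\alpha$.

\begin{theorem}\label{thm:stein}
Under the prior \eqref{eq:prior}, the following hold for every $y\in\R^d$.
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $\alpha\in(0,1)$, $\CeV(y)\subseteq S_n(y)$. Hence $(S_n(\Yb_n))_{n\ge1}$ is also a $(1-\alpha)$ CS.
\item[(ii)] Let $\alpha\le0.1$. For all $n\ge2$, $S_n(y)$ has strictly smaller mean width and strictly smaller volume than the flat-prior ball \eqref{eq:flat}.
This also holds for $n=1$ if $\beta(d+\beta)<(d-2)a_\alpha^2$.
\item[(iii)] Every $\theta\in S_n(y)$ satisfies
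\[
n|\theta-y|^2\le a_\alpha^2+(d-\beta)\log n+\beta+\beta\log_+(n|y|^2/d).
\]
\end{enumerate}
\end{theorem}

The condition for $n=1$ holds for the harmonic prior when $d\le10$, and in every dimension when $\beta\le0.6(d-2)$.
The set \eqref{eq:Sn} can be computed without inverting $g_\theta$.

With $\beta=d-2$ and $\theta_\ast=0$, part (iii) replaces $d\log n$ by $2\log n+O_P(1)$ in every dimension.
For example, take $d=10$, $\alpha=0.05$, $n=1000$ and $n|y|^2\le d$.
The right-hand side in (iii) is below $42.9$, against $90.1$ in \eqref{eq:flat}, so the volume is more than $40$ times smaller.
By (ii), no other value of $y$ pays for this gain.

\section{Sub-Gaussian observations}\label{sec:subg}

The normal mixture CS \eqref{eq:normalmix} owes much of its popularity to the fact that it only requires
\begin{equation}\label{eq:subg}
\E\bigl[e^{\lambda\cdot(Y_i-\theta_\ast)}\mid Y_1,\dots,Y_{i-1}\bigr]\le e^{|\lambda|^2/2}\qquad\text{for all }\lambda\in\R^d,\ i\ge1.
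\end{equation}
The noise may be dependent, skewed or discrete. Priors remain cost-free in this generality.

\begin{theorem}\label{thm:subg}
Let $d\ge3$, $\rho>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] There is $c=c(d,\rho,\alpha)>0$ with the following property.
For every proper prior $\Pi_0$, there is a procedure with coverage at least $1-\alpha$ under \eqref{eq:subg} such that, for all $n\ge1$ and all $y$, the set $C_n(y)$ has strictly smaller volume than \eqref{eq:normalmix} and is contained in $\{\theta:L_n(y,\theta)\le(1+|\theta|^2)/c\}$.
\item[(ii)] Let $m_t$ correspond to the prior \eqref{eq:prior}, and write $\mu=(ny+\rho\theta)/(n+\rho)$. The procedure
\begin{equation}\label{eq:tilt}
C_n(y)=\Bigl\{\theta:\frac{n^2}{n+\rho}|\theta-y|^2\le R_n^2+2\log\frac{m_\rho(\theta)}{m_{n+\rho}(\mu)}\Bigr\}
\end{equation}
has coverage at least $1-\alpha$ under \eqref{eq:subg}.
If $\alpha\le0.1$ and $n\ge4\rho$, it has strictly smaller mean width and volume than \eqref{eq:normalmix} for every $y$.
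The right-hand side of the inequality in \eqref{eq:tilt} is at most
\[
2\log(1/\alpha)+(d-\beta)\log(1+n/\rho)+\beta+\beta\log_+\bigl((n+\rho)|\mu|^2/d\bigr).
\]
\end{enumerate}
\end{theorem}

The regions constructed for (i) stay within a bounded distance of $y$, and $\sqrt n\,\Zb_n=O_P(1)$ under \eqref{eq:subg}.
The conclusion of Corollary~\ref{cor:rate} therefore holds for them as well.

\section{Discussion}\label{sec:disc}

Whether prior information has a price in anytime-valid estimation of a Gaussian mean is decided by the dimension.
In one or two dimensions the price cannot be removed, so it is natural to bound it, as \citet{CKC25} do.
From three dimensions on it can be removed for every proper prior.

Our comparisons concern regions that depend on the data through the current mean.
Some restriction is needed in Theorem~\ref{thm:main}(i), because intersecting successive balls reduces their volume without using any prior.
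All our procedures may be intersected in the same way, but we have not compared the volumes of the resulting running intersections.

Three smaller questions also remain.
We do not know whether Assumption~\ref{ass:room}, which excludes boundaries with the exact iterated-logarithm constant, can be dropped.
Theorem~\ref{thm:stein}(ii) does not cover $n=1$ for the harmonic prior in high dimension.
Finally, the procedures of Sections~\ref{sec:stein} and~\ref{sec:subg} are conservative, as are their benchmarks, and we have compared their guaranteed levels only. Theorem~\ref{thm:main} compares exact coverage probabilities.

\appendix

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:setting}}

\paragraph{Proof of Theorem~\ref{thm:rearr}.}
Both sides are decreasing limits, so it suffices to treat $n\le N$.
The density of $(\Zb_1,\dots,\Zb_N)$ is proportional to $e^{-Q/2}$, where $Q=\sum_{n=1}^N|nz_n-(n-1)z_{n-1}|^2$.
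Expanding the squares shows that
\[
Q=\sum_{n=2}^N\sqrt{n(n-1)}\,\bigl|\sqrt n\,z_n-\sqrt{n-1}\,z_{n-1}\bigr|^2+\sum_{n=1}^N\mu_n|z_n|^2,
\]
with $\mu_n=n^2(2-\sqrt{1-1/n}-\sqrt{1+1/n})$ for $n<N$ and $\mu_N=N^2(1-\sqrt{1-1/N})$.
This is the identity behind the improved Hardy inequality of \citet{KPP18}.
The binomial series gives $\mu_n\ge1/4$ for all $n$.

Put $\omega(z)=e^{-|z|^2/8}$.
Up to a normalising constant, the left-hand probability equals $\Psi(\omega\mathbf 1_{A_1},\dots,\omega\mathbf 1_{A_N})$, where
\[
\Psi(f_1,\dots,f_N)=\int\prod_{n=1}^Nf_n(z_n)\,e^{-(\mu_n-1/4)|z_n|^2/2}\prod_{n=2}^Ne^{-\sqrt{n(n-1)}\,|\sqrt nz_n-\sqrt{n-1}z_{n-1}|^2/2}\,dz.
\]
Each exponential factor is a radial nonincreasing function of a linear combination of the $z_n$.
By Proposition~\ref{prop:bll}, $\Psi$ does not decrease when each $f_n=\omega\mathbf 1_{A_n}$ is replaced by its rearrangement $f_n^*$.
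Writing $s_n=s(A_n)$, we have $0\le f_n^*\le\omega$ and $\int f_n^*=\int_{B_{s_n}}\omega$.

Now replace the $f_n^*$ by $\omega\mathbf 1_{B_{s_n}}$, one at a time.
Nothing changes if $s_n\in\{0,\infty\}$.
Otherwise, as a function of its $n$th argument, $\Psi=\int f_nG$.
Here $G$ is radial and nonincreasing, because this class of functions is stable under products, dilations and Gaussian convolutions.
Let $G_0$ be the value of $G$ on the sphere of radius $s_n$.
Then $(f_n^*-\omega\mathbf 1_{B_{s_n}})(G-G_0)\le0$ pointwise.
Integrating shows that the replacement does not decrease $\Psi$.\qed

\subsection{Proofs of Section~\ref{sec:main}}

In this subsection, $K$ denotes finite constants that depend only on $d$ and the benchmark, and that may change from line to line.

\subsubsection{Preliminary results}

\begin{lemma}\label{lem:Gamma}
Let $s,s'\in(0,\infty]^{\mathcal I}$ satisfy $\Gamma(s)>0$ and $\Gamma(s')>0$.
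\begin{enumerate}
\item[(a)] For $k\in\mathcal I$, the measure $\Pr(\Zb_k\in\cdot\,,\ |\Zb_n|\le s_n\text{ for all }n\in\mathcal I\setminus\{k\})$ has a smooth, radial, strictly positive density.
\item[(b)] $\Gamma((s+s')/2)^2\ge\Gamma(s)\Gamma(s')$, and the inequality is strict if $s\ne s'$.
\item[(c)] Under Assumption~\ref{ass:room}, for each finite $J\subseteq\mathcal I$ there are weights $w_n^J\ge0$ with $\sum_{n\in J}w_n^J\le K$ and
\begin{equation}\label{eq:support}
\log\frac{\Gamma_J(u)}{\Gamma_J(r)}\le\sum_{n\in J}w_n^J\Bigl(\frac{u_n}{r_n}-1\Bigr)\qquad\text{for all }u\in(0,\infty)^J.
\end{equation}
Moreover, $w_k:=\liminf_{J\uparrow\mathcal I}w_k^J>0$ for each $k\in\mathcal I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sequence $(\Zb_n)$ is Markov.
Given $(\Zb_{k-1},\Zb_k,\Zb_{k+1})$, the probability of the constraints with $n\ne k$ is therefore a bounded function of $(\Zb_{k-1},\Zb_{k+1})$ alone; omit $\Zb_{k-1}$ if $k=1$.
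This function is not almost everywhere zero, since $\Gamma(s)>0$.
Given $\Zb_k=z$, its argument is a nondegenerate Gaussian vector whose mean is linear in $z$.
This gives smoothness and positivity, and rotation invariance gives radiality.

(b) Suppose that $s_k<s_k'$.
Take a finite $J\ni k$ with maximum $N$, let $\Phi$ be the standard normal density on $(\R^d)^N$, and let $E_s=\{x\in(\R^d)^N:|\bar x_n|\le s_n,\ n\in J\}$.
For $x\in E_s$ and $x'\in E_{s'}$, the midpoint lies in $E_{(s+s')/2}$ and
\[
\Phi\Bigl(\frac{x+x'}2\Bigr)^2=\Phi(x)\Phi(x')e^{|x-x'|^2/4}\ge\Phi(x)\Phi(x')e^{(|\bar x_k'|-s_k)_+^2/4}.
\]
We apply Proposition~\ref{prop:pl}, as in \citet{Maurey91}, and let $J\uparrow\mathcal I$. This gives
\[
\Gamma\Bigl(\frac{s+s'}2\Bigr)^2\ge\Gamma(s)\,\E\Bigl[e^{(|\Zb_k|-s_k)_+^2/4}\,\mathbf 1\{|\Zb_n|\le s_n'\text{ for all }n\in\mathcal I\}\Bigr].
\]
By (a), the expectation exceeds $\Gamma(s')$.

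(c) The same application of Proposition~\ref{prop:pl} shows that the continuous nondecreasing function $\log\Gamma_J$ is concave on $(0,\infty)^J$.
A supergradient at $r$ gives \eqref{eq:support} with nonnegative weights.
Taking $u=t_0r$ yields $(1-t_0)\sum_nw_n^J\le-\log\Gamma(t_0r)$.
Next, let $u$ be $r$ with its $k$th entry doubled.
Then $w_k^J\ge\log(\Gamma_J(u)/\Gamma_J(r))\to\log(\Gamma(u)/\Gamma(r))$, which is positive by (a).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(i) and (iii)}

Fix a rival. Define its acceptance regions and their radii by
\[
A_n(\theta)=\{z:\theta\in C_n(\theta+z)\},\qquad s_n(\theta)=s(A_n(\theta)),\qquad n\in\mathcal I.
\]
Theorem~\ref{thm:rearr}, with $A_n=\R^d$ for $n\notin\mathcal I$, gives
\begin{equation}\label{eq:start}
\Gamma(r)\le\cp(\theta)\le\Gamma(s(\theta)).
\end{equation}

\paragraph{Plan of the proof:}
Step 1 constructs a weight $p$ and bounds the weighted volumes of the acceptance regions from above, on average.
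Step 2 bounds them from below in terms of $s_n(\theta)$.
Step 3 combines the two bounds with \eqref{eq:start}, and step 4 passes to the limit.

\paragraph{Proof of step 1:}
For $1\le H\le M$ and $\delta\in[0,1]$, let $\varrho_H(\theta)=(H^2+|\theta|^2)^{1/2}$ and define the functions
\[
p=\Bigl(\frac H{\varrho_H}\Bigr)^{2\delta}\Bigl(\frac M{\varrho_M}\Bigr)^{2d},\qquad
\nu=\frac{\delta^2}{\varrho_H^2}+\frac{\delta H^2}{\varrho_H^4}+\frac1{\varrho_M^2},\qquad
T=\varrho_H^{1/4}.
\]
If $d\ne2$, take $\delta=0$ and $M=H$.
If $d=2$, take $\delta=1/H$ and choose $M$ so large that
\[
\int\frac p{\varrho_M^2}=\int(1+M^2|x|^2/H^2)^{-\delta}(1+|x|^2)^{-3}dx\le\frac1H.
\]
In the plane, $\int p\,\delta^2/\varrho_H^2$ and $\int\delta H^2/\varrho_H^4$ are each at most $\pi\delta$.
Together with scaling in the other dimensions, this gives
\begin{equation}\label{eq:small}
\int p\,T^2\nu\le KH^{-1/2}\ \ (d=1),\qquad
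\int p\nu\le\frac KH\ \ (d=2),\qquad
\int p\nu\le KH^{d-2}\ \ (d\ge3).
\end{equation}

The functions $\varrho_H\le\varrho_M$ are $1$-Lipschitz and at least one.
Also $\nu\le3/\varrho_H^2$ and $\Delta\log\varrho_H^2=2(d-2)/\varrho_H^2+4H^2/\varrho_H^4$.
Since $\delta(d-2)=0$, we obtain three properties.
\begin{enumerate}
\item[(W1)] Between $\theta$ and $\theta+z$, the functions $p$ and $\nu$ change by a factor of at most $(1+|z|)^K$. The factor is at most $K$ if $|z|\le\varrho_H(\theta)/2$.
\item[(W2)] With $a=K\sqrt{\nu(\theta)}$, the quantity $\log(p(\theta+z)/p(\theta))$ is at least $-a|z|$ for all $z$. It is at most $a|z|$ if $|z|\le\varrho_H(\theta)/2$.
\item[(W3)] $\Delta p\ge p\,\Delta\log p\ge-Kp\nu$.
\end{enumerate}

Let $P_t$ denote convolution with $\mathcal N(0,tI_d)$.
For $t\le1$, (W1) and (W3) give $P_tp-p=\frac12\int_0^tP_u\Delta p\,du\ge-Kp\nu$ and $P_t(p\nu)\ge p\nu/K$.
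Hence $p\le P_{1/n}(p+Kp\nu)$ for every $n$.
Define
\[
V_n(\theta)=\frac1{v_n}\int_{A_n(\theta)}p(\theta+z)\,dz.
\]
By Fubini's theorem and the volume constraint on a rival,
\begin{equation}\label{eq:upper}
\int V_n=\int p(y)\frac{\vol(C_n(y))}{v_n}dy
\le\int(p+Kp\nu)(\theta)\frac{\E_\theta\vol(C_n(\Yb_n))}{v_n}d\theta
\le\int p+K\int p\nu.
\end{equation}

\paragraph{Proof of step 2:}
From now on, $H$ exceeds a sufficiently large constant.
We claim that, if $0<s\le T(\theta)$ and $\gamma(A)\ge\gamma(B_s)$, then
\begin{equation}\label{eq:local}
\int_Ap(\theta+z)\,dz\ge p(\theta)\vol(B_s)\bigl\{1-K(1+s^2)\nu(\theta)\bigr\}.
\end{equation}
Put $h(z)=p(\theta+z)/p(\theta)$ and take $a$ from (W2).
As $H$ is large, $s\le\varrho_H(\theta)/2$ and $as\le1$.

Suppose first that $s\le a$.
Since $h(z)\ge e^{-a|z|}\ge e^{-2a^2-|z|^2/8}$, we have
\[
\int_Ah\ge e^{-2a^2}\gamma(B_s)\ge(1-3a^2)\vol(B_s),
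\]
as required.

Now suppose that $s>a$, and let $f(z)=h(z)-e^{(s^2-|z|^2)/8}$.
Because $\gamma(A)\ge\gamma(B_s)$,
\[
\int_Ah-\int_{B_s}h\ge\int_Af-\int_{B_s}f\ge-\int_{B_s}f_+-\int_{\R^d\setminus B_s}f_-.
\]
At a point that contributes to either of the last two integrals, (W2) gives $\bigl||z|^2-s^2\bigr|\le8a|z|$, and so $\bigl||z|-s\bigr|\le8a$.
At such a point we also have $|f|\le|h-1|\le9as$.
These points fill a volume of at most $Kas^{d-1}$, so the two integrals add up to at most $Ka^2\vol(B_s)$.
Finally, $\Delta h\ge-K\nu(\theta)$ on $B_s$ by (W1) and (W3).
The average of $h$ over $B_s$ is therefore at least $1-Ks^2\nu(\theta)$, and \eqref{eq:local} follows.

Let $K_1\ge1$ be a valid constant in \eqref{eq:local}, and let $\bar r=\sup_nr_n$. Set
\[
t_n=\frac{\min(s_n,T)}{r_n},\qquad
\eta=\begin{cases}K_1(1+T^2)\nu,&d=1,\\ K_1(1+16\bar r^2)\nu,&d\ge2.\end{cases}
\]
For large $H$, both $\eta$ and $K_1(1+T^2)\nu$ are at most $1/2$ everywhere. We deduce that
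\begin{equation}\label{eq:slack}
U_n:=V_n-p\,(1-\eta)\{1+d(t_n-1)\}\ge0.
\end{equation}
Indeed, if $d=1$ or $\min(s_n,T)\le4\bar r$, then \eqref{eq:local} gives $V_n\ge p(1-\eta)t_n^d$, and $t^d\ge1+d(t-1)$.
Otherwise $d\ge2$ and $t_n\ge4$, and \eqref{eq:local} gives $V_n\ge p\,t_n^d/2\ge p\,d\,t_n$.

\paragraph{Proof of step 3:}
By \eqref{eq:upper} and the definition of $U_n$, for every $n\in\mathcal I$,
\begin{equation}\label{eq:each}
\int U_n+d\int p\,(1-\eta)(t_n-1)\le K\int p\eta.
\end{equation}
All the integrals are finite, since $pT$ is integrable.
Let $u(\theta)=\{r+\min(s(\theta),T(\theta))\}/2$, coordinatewise, and $\Lambda(\theta)=2\log(\Gamma(u(\theta))/\Gamma(r))$.
By \eqref{eq:support},
\[
\sum_{n\in J}w_n^J(t_n-1)\ge2\log\frac{\Gamma_J(u)}{\Gamma_J(r)}\ge\Lambda-2\log\frac{\Gamma_J(r)}{\Gamma(r)}.
\]
Multiply \eqref{eq:each} by $w_n^J$, sum over $J$, use \eqref{eq:slack}, and let $J\uparrow\mathcal I$.
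For each $k\in\mathcal I$, we get
\[
w_k\int U_k+d\int p\,(1-\eta)\Lambda\le K\int p\eta.
\]

Let $\tau(\theta)=\Pr(\sup_n|\Zb_n|>T(\theta))$.
A union bound gives $\tau\le\sum_n2^{d/2}e^{-nT^2/4}\le Ke^{-T^2/4}$.
Thus $\sup\tau$ and $\int\tau$ tend to zero as $H\to\infty$.
By Lemma~\ref{lem:Gamma}(b) and \eqref{eq:start}, there is a constant $K_2$ such that, for large $H$,
\[
\Lambda\ge\log\frac{\Gamma(\min(s,T))}{\Gamma(r)}\ge\log\frac{\cp-\tau}{\Gamma(r)}\ge\cp-\Gamma(r)-K_2\tau.
\]
Therefore $\Lambda+K_2\tau\ge\cp-\Gamma(r)\ge0$, and
\begin{equation}\label{eq:master}
w_k\int U_k+\frac12\int p\,(\Lambda+K_2\tau)\le K\int p\eta+K\int\tau.
\end{equation}

\paragraph{Proof of step 4:}
If $d\ge3$, then $p\ge2^{-d}$ on $B_H$.
Hence \eqref{eq:master} and \eqref{eq:small} prove (iii) for large $H$, and enlarging $K$ covers all $H\ge1$.

Let $d\le2$ and $H\to\infty$. By \eqref{eq:small}, the right-hand side of \eqref{eq:master} tends to zero.
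Pointwise, we have $p\to1$, $\eta\to0$, $\tau\to0$ and $T\to\infty$.
Since $\sup_n|\Zb_n|<\infty$ almost surely, we also have $\Gamma(u(\theta))\to\Gamma((r+s(\theta))/2)$.
Fatou's lemma now shows that $\Gamma((r+s(\theta))/2)\le\Gamma(r)$ for almost every $\theta$.
By \eqref{eq:start} and the strict inequality in Lemma~\ref{lem:Gamma}(b), this forces $s(\theta)=r$.

For such $\theta$, we have $t_k=1$ for large $H$, and so $\liminf U_k(\theta)\ge\vol(A_k(\theta))/v_k-1$.
As $w_k>0$, Fatou's lemma gives $\vol(A_k(\theta))\le v_k$ for almost every $\theta$.
But $\gamma(A_k(\theta))=\gamma(B_{r_k})$, and the density of $\gamma$ is strictly decreasing in $|z|$.
Hence $A_k(\theta)=B_{r_k}$ up to a null set, and (i) follows from Fubini's theorem.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}(ii)}

For $0<t\le1/2$, let $\zeta(y)=ty/(1+|y|^2)$.
The map $y\mapsto y+\zeta(y)$ is a diffeomorphism of $\R^d$. Let $h_k$ be its inverse.
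This is a shrinkage of the kind used by \citet{Stein56}, \citet{Brown66} and \citet{Joshi67}.
Let $f$ be the density in Lemma~\ref{lem:Gamma}(a) with $s=r$, so that $\int_{B_{r_k}}f=\Gamma(r)$.
By the substitution $z=x+\zeta(\theta+x)$, the coverage of the balls $B(h_n(\Yb_n),r_n)$ at $\theta$ is
\[
\int_{B_{r_k}}f\bigl(x+\zeta(\theta+x)\bigr)\det\bigl(I_d+\nabla\zeta(\theta+x)\bigr)\,dx.
\]
On $B(\theta,r_k)$, both $\zeta$ and $\nabla\zeta$ are $O(t(1+|\theta|^2)^{-1/2})$.
By Taylor's formula, uniformly in $\theta$, the coverage equals
\[
\Gamma(r)+\int_{B_{r_k}}\dv_x\{f(x)\zeta(\theta+x)\}\,dx+O\Bigl(\frac{t^2}{1+|\theta|^2}\Bigr).
\]
On the boundary of $B_{r_k}$, $f$ equals a constant $f_0>0$.
Two applications of the divergence theorem show that the integral equals $f_0\int_{B(\theta,r_k)}\dv\zeta$.
Since $\dv\zeta(y)\ge t(d-2)/(1+|y|^2)$, it is at least a positive multiple of $t/(1+|\theta|^2)$.
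For small $t$, the coverage is thus at least $\Gamma(r)+2c/(1+|\theta|^2)$ for some $c>0$.
By Ville's inequality, the intersection in \eqref{eq:free} lowers it by at most $c/(1+|\theta|^2)$.\qed

\subsection{Proofs of Section~\ref{sec:stein}}

\subsubsection{Preliminary results}

Let $\ell=\log m_1$ under the prior \eqref{eq:prior}. The first lemma collects standard facts from shrinkage estimation.

\begin{lemma}\label{lem:marg}
The function $m_1$ is superharmonic, and $m_t(y)=t^{\beta/2}m_1(\sqrt t\,y)$ is nondecreasing in $t$.
As a function of $q=|\theta|^2$, $-2\ell$ has a positive nonincreasing derivative $\psi(q)$, with $\psi(0)=\beta/d$.
The product $q\psi(q)$ is nondecreasing and at most $\beta$. Consequently,
\begin{equation}\label{eq:gain}
2\ell(\theta)-2\ell(x)\le\beta+\beta\log_+(|x|^2/d)\qquad\text{for all }\theta,x.
\end{equation}
\end{lemma}

\begin{proof}
The first sentence holds because $|\theta|^{-\beta}$ is superharmonic and homogeneous.
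Write $|\theta|^{-\beta}\propto\int_0^\infty t^{\beta/2-1}e^{-tq/2}dt$, convolve with $\phi$, and substitute $u=t/(1+t)$. This gives
\[
m_1\propto\int_0^1u^{\beta/2-1}(1-u)^{(d-\beta)/2-1}e^{-uq/2}\,du.
\]
So $\psi(q)$ is the mean of $u$ under an exponentially tilted beta law. It starts at $\beta/d$ and decreases.
Likewise, $q\psi(q)$ is the mean of the density proportional to $x^{\beta/2-1}e^{-x/2}(1-x/q)^{(d-\beta)/2-1}$ on $(0,q)$.
As $d-\beta\ge2$, these laws increase with $q$ in the likelihood ratio order, and they are dominated by $\chi^2_\beta$.
Finally, the left-hand side of \eqref{eq:gain} is at most $\int_0^{|x|^2}\psi$, and $\psi(q)\le\beta/\max(d,q)$.
\end{proof}

The second lemma serves for both Theorem~\ref{thm:stein} and Theorem~\ref{thm:subg}.

\begin{lemma}\label{lem:width}
Let $R\ge3$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $b=0$, $N\ge1$ and $(d-2)R^2>\beta(d+\beta/N)$;
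\item[(b)] $0<b\le1/5$, $N\ge16/5$ and $R^2\ge4.6+1.6d$.
\end{enumerate}
Then, for every $y$, the set
\[
S=\bigl\{\theta:N|\theta-y|^2\le R^2+2\ell(\theta)-2\ell(y+b(\theta-y))\bigr\}
\]
has strictly smaller mean width and volume than a ball of radius $r=R/\sqrt N$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:ury}, it suffices to treat the mean width. Write $x=\theta-y$.
If $|y|<r/2$ and $|x|\ge r$, then
\[
|y+x|^2-|y+bx|^2=(1-b)\{2x\cdot y+(1+b)|x|^2\}>0,
\]
and so $\theta\notin S$. In this case $S$ is a compact subset of the interior of $B(y,r)$, and we are done.

Assume from now on that $|y|\ge r/2$, and put
\[
\psi_y=\psi(|y|^2),\quad\kappa=|y|^2\psi_y\in(0,\beta],\quad N'=N-b^2\psi_y,\quad\varepsilon=b\psi_y/N',\quad y'=(1+\varepsilon)y.
\]
Under (b), we have $N'\ge3.16$, $N/N'\le1.013$ and $\varepsilon\le0.064$.

\emph{A bound in each direction.}
Concavity of $-2\ell$ in $q$ gives $-2\ell(y+bx)\le-2\ell(y)+\psi_y(2bx\cdot y+b^2|x|^2)$.
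Completing the square, every $\theta\in S$ satisfies
\[
N'|\theta-y'|^2\le R^2+b\varepsilon\kappa+2\ell(\theta)-2\ell(y).
\]
For a unit vector $u$, let $\xi=y'+ru$, and assume that $\xi\ne0$.
Expanding $|\theta-\xi|^2$ and using $R^2-N'r^2=b^2\psi_yr^2$, we find
\begin{equation}\label{eq:dir}
2N'r\{u\cdot(\theta-y')-r\}\le b^2\psi_yr^2+b\varepsilon\kappa+\max_\vartheta\bigl\{2\ell(\vartheta)-2\ell(y)-N'|\vartheta-\xi|^2\bigr\}.
\end{equation}
At a maximiser, $\xi=(1+j)\vartheta$, where $j=\psi(|\vartheta|^2)/N'\le j_0:=\beta/(dN')$.
Since $q\psi(q)$ is nondecreasing, $\ell$ is concave in $\log q$, and so $2\ell(\vartheta)-2\ell(y)\le-\kappa\log(|\vartheta|^2/|y|^2)$.
The maximum is therefore at most
\[
-\kappa\log\frac{|\xi|^2}{|y|^2}+2\kappa\log(1+j)-N'|\xi|^2\frac{j^2}{(1+j)^2}.
\]
The sum of the last two terms is at most $2\kappa j_0$.
Using $\log(1+j)\le j/\sqrt{1+j}$ and completing the square in $j/(1+j)$, it is also at most $\kappa^2(1+j_0)/(N'|\xi|^2)$.

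Let $s=r/|y'|\in(0,2]$, $e_1=y/|y|$ and $P=|e_1+su|^2=|\xi|^2/|y'|^2$. Define
\[
c_1=b^2(1+\varepsilon)^2,\qquad c_2=\frac{\beta(1+j_0)N}{N'R^2},\qquad c_3=\sqrt{2j_0c_2}.
\]
Since $b\varepsilon\le2\log(1+\varepsilon)$, the right-hand side of \eqref{eq:dir} is at most
\[
\kappa\bigl\{c_1s^2+\min(c_2s^2/P,\,2j_0)-\log P\bigr\}.
\]
Write $\langle\cdot\rangle$ for the average over $u$, and let $F(s)=\langle\log P\rangle$ and $G(s)=\langle1/P\rangle$.
The mean width of $S$ is $2\langle\sup_{\theta\in S}u\cdot(\theta-y')\rangle$, so it remains to show that
\begin{equation}\label{eq:goal}
c_1s^2+\bigl\langle\min(c_2s^2/P,\,2j_0)\bigr\rangle<F(s)\qquad\text{for }0<s\le2.
\end{equation}
Since $\Delta\log|x|^2=2(d-2)/|x|^2$, we have
\begin{equation}\label{eq:F}
F(s)=\frac{d-2}d\int_0^s2t\,\bar G(t)\,dt,
\end{equation}
where $\bar G(t)$ is the average of $|x|^{-2}$ over $B(e_1,t)$.

\emph{The case $d\ge4$.}
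Here $|x|^{-2}$ is superharmonic, so $\bar G(t)\ge G(s)$ for $t\le s$.
Jensen's inequality also gives $\bar G(t)\ge1/(1+t^2)$, and $\log(1+s^2)\ge0.4s^2$ for $s\le2$.
Hence $F(s)\ge\frac{d-2}ds^2\max(G(s),0.4)$, and \eqref{eq:goal} holds provided that
\[
\frac d{d-2}(2.5c_1+c_2)<1.
\]
Under (a), this is the hypothesis.
Under (b), $2.5c_1\le0.114$ and $c_2\le1.334(d-2)/R^2$, so the left-hand side is at most
\[
\frac{0.114d}{d-2}+\frac{1.334d}{4.6+1.6d}<0.95+\frac{0.228}{d-2}-\frac{3.8}{4.6+1.6d}<1.
\]

\emph{The case $d=3$.}
For $s<1$, direct integration gives $G(s)=\operatorname{artanh}(s)/s\ge1$.
By \eqref{eq:F}, $F(s)\ge s^2/3$ for $s\le1$.
For $1\le s\le2$,
\[
F(s)=2\log s+F(1/s)\ge2\log s+\frac1{3s^2}\ge\frac{s^2}3.
\]
The last inequality holds at both endpoints, and the difference of its two sides first increases and then decreases.

If $s\le0.95$, then $G(s)<1.93$, so the left-hand side of \eqref{eq:goal} is at most $(c_1+1.93c_2)s^2$.
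If $s>0.95$, we bound the minimum by the geometric mean and use $\langle P^{-1/2}\rangle=1/\max(1,s)\le1$.
This gives the bound $(c_1+c_3/0.95)s^2$.
Since $\beta\le1$ and $R\ge3$, the triple $(c_1,c_2,c_3)$ is at most $(0,0.149,0.315)$ under (a), and at most $(0.046,0.125,0.17)$ under (b).
In each case both bounds are below $s^2/3$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:stein}}

(i) On each sphere $|z|=t$, the function $\phi$ is constant, and $m_1(\theta+z)/m_1(\theta)$ has average at most one by superharmonicity.
Jensen's inequality on each sphere and \eqref{eq:flatcal} give
\[
g_\theta\Bigl(\frac{m_1(\theta)}{\lambda_\alpha}\Bigr)=\int\min\Bigl\{\lambda_\alpha\frac{m_1(\theta+z)}{m_1(\theta)},\,\phi(z)\Bigr\}dz\le\alpha.
\]
Thus $g_\theta^{-1}(\alpha)\le m_1(\theta)/\lambda_\alpha$.
The inequality $L_n(y,\theta)\le m_1(\theta)/\lambda_\alpha$ is the one that defines $S_n(y)$.

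(ii) As $m_n\ge m_1$, the set $S_n(y)$ lies in the set $S$ of Lemma~\ref{lem:width} with $b=0$, $N=n$ and $R^2=a_\alpha^2+d\log n$.
For $\alpha\le0.1$, $a_\alpha^2$ is at least the upper decile of $\chi^2_5$, which exceeds $9$.
It also exceeds the median of $\chi^2_{d+2}$, which exceeds $d$.
For $n\ge2$, it follows that $R^2>1.5d\ge\beta(d+\beta/n)/(d-2)$, so condition (a) holds.
For $n=1$, condition (a) is the stated hypothesis.

(iii) Substitute $m_n(y)=n^{\beta/2}m_1(\sqrt n\,y)$ in \eqref{eq:Sn} and apply \eqref{eq:gain}.\qed

\subsection{Proofs of Section~\ref{sec:subg}}

Put $X_n=n(\Yb_n-\theta)$, and let $F_\theta$ be a probability measure on $\R^d$.
If \eqref{eq:subg} holds with $\theta_\ast=\theta$, then
\begin{equation}\label{eq:super}
\int\exp\bigl(\lambda\cdot X_n-n|\lambda|^2/2\bigr)\,F_\theta(d\lambda)
\end{equation}
is a nonnegative supermartingale that starts at one, so Ville's inequality applies to it.
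If $F_\theta$ is the law of $\vartheta-\theta$ with $\vartheta\sim\Pi_0$, then \eqref{eq:super} equals $L_n(\Yb_n,\theta)$.

\paragraph{Proof of Theorem~\ref{thm:subg}(i).}
In this proof, constants $K$ depend only on $(d,\rho,\alpha)$.
For small $t>0$, define the following functions of $\theta$:
\[
\omega=\frac1{1+|\theta|^2},\qquad\zeta=t^3\omega\theta,\qquad\rho'=\rho(1+t^4\omega),\qquad\alpha'=\alpha-t^5\omega.
\]
With $F_\theta=\mathcal N(-\zeta/\rho',I_d/\rho')$, the process \eqref{eq:super} equals
\[
\Bigl(1+\frac n{\rho'}\Bigr)^{-d/2}\exp\Bigl(\frac{|X_n-\zeta|^2}{2(n+\rho')}-\frac{|\zeta|^2}{2\rho'}\Bigr).
\]
Let $C_n(y)$ be the set of $\theta$ for which, at $\Yb_n=y$, this is at most $1/\alpha'$ and also $L_n(y,\theta)\le1/(t^5\omega)$.
Two applications of Ville's inequality give coverage at least $1-\alpha$, and the required inclusion holds with $c=t^5$.

Every $\theta\in C_n(y)$ satisfies
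\[
\frac{n^2}{n+\rho'}\Bigl|\theta+\frac\zeta n-y\Bigr|^2\le2\log\frac1{\alpha'}+\frac{|\zeta|^2}{\rho'}+d\log\Bigl(1+\frac n{\rho'}\Bigr)\le R_n^2+Kt^5\omega-\frac{d\,t^4\omega}{2(1+2\rho)}.
\]
Here we used $|\zeta|^2\le t^6\omega$, and the fact that $\log(1+n/x)$ has derivative $-n/(n+x)\le-1/(1+2\rho)$ with respect to $\log x$ for $x\le2\rho$.
For small $t$, the right-hand side is at most $R_n^2$.
With $r_n$ the radius of \eqref{eq:normalmix}, it follows that
\[
|\theta+\zeta(\theta)/n-y|\le r_n\{1+\rho t^4\omega(\theta)/n\}.
\]
The radii $r_n$ are bounded. Hence $|\theta-y|\le K$ and $1/K\le\omega(\theta)/\omega(y)\le K$ on $C_n(y)$.

The map $\theta\mapsto\theta+\zeta(\theta)/n$ is injective.
With $x=t^3\omega(\theta)/n\le1/4$, its Jacobian is at least $(1+x)^{d-1}(1-x)$, which is at least $1+x/2$ because $d\ge3$.
Therefore
\[
\frac{\vol(C_n(y))}{\vol(B_{r_n})}\le\frac{\{1+Kt^4\omega(y)/n\}^d}{1+t^3\omega(y)/(Kn)}.
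\]
Since $0<\omega(y)/n\le1$, one small value of $t$ makes this less than one for all $n$ and $y$.\qed

\paragraph{Proof of Theorem~\ref{thm:subg}(ii).}
Let $F_\theta$ have density $|\theta+\lambda|^{-\beta}/m_\rho(\theta)$ with respect to $\mathcal N(0,I_d/\rho)$.
Completing the square shows that \eqref{eq:super} equals
\[
\Bigl(1+\frac n\rho\Bigr)^{-d/2}\exp\Bigl(\frac{|X_n|^2}{2(n+\rho)}\Bigr)\frac{m_{n+\rho}(\theta+X_n/(n+\rho))}{m_\rho(\theta)}.
\]
Thresholding at $1/\alpha$ gives \eqref{eq:tilt}, which proves coverage.

By Lemma~\ref{lem:marg}, $m_{n+\rho}(\mu)\ge m_\rho(\mu)=\rho^{\beta/2}m_1(\sqrt\rho\,\mu)$.
Hence $\sqrt\rho\,C_n(y)$ lies in the set $S$ of Lemma~\ref{lem:width}, with $\sqrt\rho\,y$ in place of $y$ and
\[
b=\frac\rho{n+\rho},\qquad N=\frac{n^2}{\rho(n+\rho)},\qquad R=R_n.
\]
If $n\ge4\rho$ and $\alpha\le0.1$, then $b\le1/5$, $N\ge16/5$ and $R^2\ge2\log10+d\log5\ge4.6+1.6d>9$.
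So condition (b) holds, and the comparison follows.
The final bound is a consequence of \eqref{eq:gain} and the scaling of $m_t$.\qed

\section{Background material on geometric inequalities}

For $f\ge0$, let $f^*$ be the radial nonincreasing function whose superlevel sets have the same volumes as those of $f$.

\begin{proposition}[\citealp{BLL74}]\label{prop:bll}
Let $f_1,\dots,f_m\ge0$ be measurable functions on $\R^d$ whose superlevel sets at positive levels have finite volume, and let $a_{jn}\in\R$. Then
\[
\int_{(\R^d)^N}\prod_{j=1}^mf_j\Bigl(\sum_{n=1}^Na_{jn}z_n\Bigr)dz\le\int_{(\R^d)^N}\prod_{j=1}^mf_j^*\Bigl(\sum_{n=1}^Na_{jn}z_n\Bigr)dz.
\]
\end{proposition}

\begin{proposition}[Pr\'ekopa--Leindler; see \citealp{Gardner02}]\label{prop:pl}
If $f,g,h\ge0$ are measurable on $\R^m$ and $h((x+x')/2)^2\ge f(x)g(x')$ for all $x,x'$, then $(\int h)^2\ge\int f\int g$.
\end{proposition}

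\begin{proposition}[Urysohn; see \citealp{Schneider14}]\label{prop:ury}
The volume of a compact set is at most that of a ball with the same mean width.
\end{proposition}

\end{document}
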